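# Unbounded Weights in Eigenvector-Assisted Inference: Superconsistency and a Sharp Rank-Two Threshold under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Wu (2022) estimate a row of a low-rank signal with the inverse-variance-weighted covariance of an oracle who knows all other rows. Their theory requires weights that are bounded above and below. We ask how far this can be relaxed for the variance function $\sigma^2+\mu^2$, whose form arises in their matrix completion example. We assume a fixed rank $d\ge2$, a known $\sigma\in[0,1]$, independent rows whose lengths and directional densities are bounded above and below, and independent sub-exponential noise of otherwise unknown law. In rank two, the oracle covariance is attainable if and only if $n\sigma/\log n\to\infty$. The obstruction is a joint deformation of all rows, which adds $\log n/n^2$ to the variance of the angle between two of them. In higher rank, the oracle covariance is attainable as soon as $n\sigma\ge(\log n)^{1/2+\delta}$ for a fixed $\delta>0$. For every $d\ge2$, the minimax rate for estimating all row directions uniformly is $(\sigma\log n/n)^{1/2}+\log n/n$. All upper bounds are achieved in polynomial time without a likelihood.

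*Keywords:* effective resistance, estimating equation, minimax lower bound, multiplicative noise, superconsistency

## 1 Introduction

### 1.1 Background

Let $A=XX^\top+E$ be a symmetric $n\times n$ matrix, where $X$ has rows $x_1,\dots,x_n\in\mathbb R^d$ and the noise has independent centered entries on and above the diagonal. If all rows but $x_i$ were known, weighted least squares would estimate $x_i$ with covariance $D_i^{-1}$, where

$$D_i=\sum_{j\ne i}\frac{x_jx_j^\top}{\operatorname{var}(E_{ij})}.\tag{1.1}$$

Xie and Wu (2022, Theorem 4.1 and Proposition 4.1) reach this covariance by substituting the spectral embedding for the unknown rows, and they build calibrated generalized posteriors around the resulting estimator. To first order, ignorance of the other rows is free.

Their Assumptions 1(vi) and 3 keep all variances, and all weights, within constant multiples of one another. Yet weighting helps most when some entries are far more precise than the rest. This happens when the noise is mainly multiplicative and the signal takes both signs, since entries with mean near zero are then almost noiseless. The oracle can exploit such entries. It is not clear whether anyone else can.

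### 1.2 Overview

We take $\operatorname{var}(E_{ij})=\sigma^2+(x_i^\top x_j)^2$, so the optimal weights vary by a factor of order $\sigma^{-2}$. Under the random design and noise conditions of Assumption 1, we prove the following.

(a) In rank two, no estimator attains the oracle covariance unless $n\sigma/\log n\to\infty$. Under this condition, an explicit estimator attains it in every rank $d\ge2$. In rank two, therefore, the weight ratio may be any $o(n^2/\log^2n)$, and this range cannot be enlarged.

(b) In rank two, the angle between two rows has minimax rate $(\sigma/n)^{1/2}+(\log n)^{1/2}/n$.

(c) In rank $d\ge3$, the oracle covariance is attainable whenever $n\sigma\ge(\log n)^{1/2+\delta}$. Rank two is thus strictly harder.

(d) For every $d\ge2$, the row directions have uniform minimax rate $(\sigma\log n/n)^{1/2}+\log n/n$. By comparison, bounded weights give a sandwich covariance of order $1/n$ in every direction, however small $\sigma$ is.

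The role of rank two has a geometric explanation. The precise entries tell us which rows are nearly orthogonal. In dimension three or more, a bijection of lines that preserves orthogonality in both directions comes from an orthogonal matrix (Uhlhorn, 1963). In the plane, every reparametrization of the angle that commutes with a quarter turn preserves orthogonality. These reparametrizations can be detected only through the imprecise entries.

### 1.3 Related work

Row-wise limit theorems for unweighted spectral estimators appear in Cape, Tang and Priebe (2019), Agterberg, Lubberts and Priebe (2022) and Xie (2024). Xie and Xu (2023) and Xie (2024) obtain efficient one-step refinements for random dot product graphs whose edge variances are mutually comparable. Yan and Levin (2023) prove two-to-infinity lower bounds for Bernoulli noise. Multiplicative noise in matrix completion was studied numerically by Keshavan and Oh (2009), and in rank one by Király and Theran (2013).

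The closest work on fast rates is Baby, Das, Nagaraj and Netrapalli (2023). For linear regression with observed Gaussian covariates and multiplicative noise, they obtain squared error $1/n+d^2/n^2$ up to logarithms. Their problem corresponds to the oracle's. We borrow their idea of reweighting fresh batches of data with a decreasing regularizer. Here all covariates are unknown, and the logarithms decide the answer.

Information bounds for pairwise measurements are known to be effective resistances (Barooah and Hespanha, 2007; Boumal, Singer, Absil and Blondel, 2014). In well-connected graphs, resistances reduce to inverse degrees (von Luxburg, Radl and Hein, 2014). This viewpoint guides Lemma A.1, whose subsampling step follows Spielman and Srivastava (2011). The use of an exponential family as the hardest case for a given variance function comes from quasi-likelihood theory (Wedderburn, 1974).

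### 1.4 Organization

Section 2 defines the model and Section 3 the estimator. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the Supplementary Material.

**Notations.** The $i$th row of a matrix $B$, written as a column, is $B_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|B\|_{2\to\infty}=\max_i\|B_i\|$. Constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and on the constant $b$ of Assumption 1. Limits are taken along an arbitrary sequence of laws in the model, and "w.p.a.1" means with probability approaching one.

## 2 Signal-Plus-Noise Matrix Models with Multiplicative Noise

Fix $d\ge2$ and $b\ge8$, and let $\sigma=\sigma_n\in[0,1]$ be known. Put $V(\mu)=\sigma^2+\mu^2$ and $P_{ij}=x_i^\top x_j$.

**Assumption 1** (Sampling model).

(i) $x_i=r_iu_i$, where the $u_i$ are unit vectors and the $r_i\in[1/b,b]$ are deterministic.

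(ii) The directions $u_1,u_2$ are deterministic. The others are independent, with densities between $1/b$ and $b$ relative to the uniform distribution on the sphere.

(iii) Given $X$, the variables $E_{ij}=A_{ij}-P_{ij}$, $i\le j$, are independent, with mean zero and variance $V(P_{ij})$. When $V(P_{ij})>0$, they satisfy $\mathbb E[\exp\{|E_{ij}|/(bV(P_{ij})^{1/2})\}\mid X]\le2$.

Let $\mathcal M_n$ denote the set of these laws. Rows 1 and 2 serve as the targets of row-wise inference.

**Example 1** (Noisy matrix completion). Add $N(0,\sigma^2/2)$ noise to each $P_{ij}$, keep the entry with probability $1/2$, and double it. Condition (iii) then holds. This is the observation scheme of Scenario II in Xie and Wu (2022), with an adjustable noise level.

**Example 2** (Gaussian noise). Condition (iii) holds for $A_{ij}\sim N(P_{ij},V(P_{ij}))$.

**Example 3** (Hyperbolic secant family; Morris, 1982). For $\sigma>0$, let $F_\mu$ have density

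$$a\mapsto\frac{e^{\eta a/\sigma}\cos\eta}{2\sigma\cosh(\pi a/2\sigma)},\qquad \eta=\arctan(\mu/\sigma).$$

This natural exponential family has mean $\mu$ and variance $V(\mu)$. For $|s|<1$, the standardized variable has moment generating function $e^{-s\sin\eta}\cos\eta/\cos(\eta+s\cos\eta)\le e^{|s|}/(1-|s|)$. Taking $s=\pm1/2$ and applying Jensen's inequality verifies (iii).

For $\sigma_n>0$, we call the oracle covariance **attainable** if some estimator $(\hat x_1,\hat x_2)$ satisfies

$$\big(D_i^{1/2}(W^\top\hat x_i-x_i)\big)_{i=1,2}\Rightarrow N(0,I_{2d})\tag{2.1}$$

along every sequence of laws in $\mathcal M_n$. The orthogonal matrix $W$ may depend on both the data and the truth. Two rows are needed because $W$ could absorb the angular error of a single row. The linear expansion in Theorem 4.1 of Xie and Wu (2022) gives this joint limit in their setting.

## 3 Eigenvector-Assisted Estimation with Unbounded Weights

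### 3.1 Reweighted Gauss–Newton steps

The spectral embedding locates $P_{ij}$ only to about $n^{-1/2}$, while the weights vary on the scale $\sigma$. We therefore sharpen the weights gradually and update all rows together.

Let $L$ be a large constant, and choose $\ell_0$ with $\max(\sigma,L\log n/n)\le\ell_0\le1$. Put

$$\ell_k=2^k\ell_0,\qquad\lambda_k=n\ell_k/\log n,\qquad K=\min\{k\ge1:\ell_k\ge1\}.$$

Set $p_k=\lambda_k^{-1/16}$ for $1\le k\le K$, and $p_0=1-\sum_{k\ge1}p_k$. For large $L$ we have $p_0\ge1/2$. Independently assign each pair $i<j$ to batch $k$ with probability $p_k$, and let $z^{(k)}_{ij}=z^{(k)}_{ji}$ indicate this assignment.

Let $\tilde X\tilde X^\top$ be the best positive semidefinite approximation of rank at most $d$ to the matrix with off-diagonal entries $z^{(K)}_{ij}A_{ij}/p_K$ and zero diagonal. Start from $X^{(K)}=\tilde X$. For $k=K-1,\dots,0$, write $\bar X=X^{(k+1)}$ and let $X^{(k)}$ minimize

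$$\sum_{i<j}\frac{z^{(k)}_{ij}}{\ell_k^2+(\bar x_i^\top\bar x_j)^2}\Big(A_{ij}+\bar x_i^\top\bar x_j-Z_i^\top\bar x_j-\bar x_i^\top Z_j\Big)^2\tag{3.1}$$

over all $Z\in\mathbb R^{n\times d}$ for which $\tilde X^\top Z$ is symmetric. This takes $O(\log n)$ linear least squares fits. Write $\hat X=X^{(0)}$ and $\hat u_i=\hat x_i/\|\hat x_i\|$.

### 3.2 A final row-wise estimating equation

For $\sigma>0$, put $\bar X=X^{(1)}$ and $w^*_{ij}=z^{(0)}_{ij}/V(\bar x_i^\top\bar x_j)$. Let $\check x_i$ be the solution $x$ of

$$\sum_{j\ne i}w^*_{ij}\big\{A_{ij}-x^\top\bar x_j-\bar x_i^\top(\hat x_j-\bar x_j)\big\}\bar x_j=0,\tag{3.2}$$

and let $D_i^*=\sum_{j\ne i}w^*_{ij}\bar x_j\bar x_j^\top$. Without the last term in braces, (3.2) has the form of the estimating equation of Xie and Wu. That term corrects for the error in the other rows. Under a flat prior, the corresponding M-criterion posterior is $N(\check x_i,(D_i^*)^{-1})$.

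## 4 Main Results

### 4.1 Large sample properties of the estimator

Let $W$ minimize $\|\tilde XW-X\|_F$ over orthogonal matrices.

**Theorem 4.1** (Rates). *Suppose Assumption 1 holds and $L$ is sufficiently large in terms of $d$ and $b$. Take $\ell_0=\max(\sigma,L\log n/n)$. For each fixed $i$,*

$$\|W^\top\hat x_i-x_i\|=O_P(n^{-1/2}),\qquad\|W^\top\hat u_i-u_i\|=O_P\Big(\sqrt{\frac\sigma n}+\frac{\sqrt{\log n}}{n}\Big).$$

*Moreover, $\max_i\|W^\top\hat u_i-u_i\|\le C(\ell_0\log n/n)^{1/2}$ w.p.a.1.*

**Theorem 4.2** (Oracle covariance). *Suppose Assumption 1 and one of the following hold.*

*(i) $n\sigma/\log n\to\infty$ and $\ell_0=\sigma$.*

*(ii) $d\ge3$, $n\sigma\ge(\log n)^{1/2+\delta}$ for a fixed $\delta>0$, and $\ell_0=\max\{\sigma,(\log n)^{1+\delta}/n\}$.*

*Then $(\check x_1,\check x_2)$ satisfies (2.1). For $i=1,2$, the ellipsoid*

$$\{x:(x-\check x_i)^\top D_i^*(x-\check x_i)\le\chi^2_{d,1-\alpha}\}$$

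*contains $Wx_i$ with probability tending to $1-\alpha$.*

### 4.2 Lower bounds

Let $\psi=\arccos(u_1^\top u_2)$, which does not depend on any alignment, and put

$$v_n=\frac{2\sigma}{n}+\frac{\log n}{n^2}.$$

**Theorem 4.3** (Rank two). *Let $d=2$, and let $\hat\psi$ be any estimator.*

*(a) $\liminf_n\sup_{\mathbb P\in\mathcal M_n}\mathbb P(|\hat\psi-\psi|\ge v_n^{1/2}/3)\ge1/20$. This remains true if the noise is known to be Gaussian.*

*(b) Suppose $\sigma_n>0$. Let $s_n$ be deterministic, and suppose $(\hat\psi-\psi)/s_n\Rightarrow N(0,1)$ under both sequences of laws constructed in Section B.3. Then $\liminf_n s_n^2/v_n\ge1$.*

Under those laws, when $\sigma\to0$ and $n\sigma\to\infty$, the first term of $v_n$ is the oracle's variance. The second term is the cost of not knowing the other rows.

**Corollary 4.4** (Sharp threshold). *Let $d=2$ and $\sigma_n>0$. The oracle covariance is attainable if and only if $n\sigma_n/\log n\to\infty$.*

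The last result shows that the uniform rate in Theorem 4.1 is optimal in every rank.

**Theorem 4.5** (Uniform rate). *Let $d\ge2$ and $\eta_n=(\sigma\log n/n)^{1/2}+\log n/n$. Take unit lengths, uniformly distributed $u_3,\dots,u_n$, and Gaussian noise. For large $n$, all estimators $\hat u_1,\dots,\hat u_n$ with values in the unit sphere satisfy*

$$\mathbb P\Big(\min_{W}\max_i\|W^\top\hat u_i-u_i\|\ge c\,\eta_n\Big)\ge\frac12,$$

*where the minimum is over orthogonal matrices.*

## 5 Discussion

In this model, bounded weights can be replaced by weights whose ratio is almost $n^2$. In rank two the exact limit is set by the geometry of the rows, and no procedure can pass it.

We have not determined the threshold for $d\ge3$. Theorem 4.2 places it below $(\log n)^{1/2+\delta}/n$, and we conjecture that it is $1/n$. Our lower bounds concern the likelihood-free class $\mathcal M_n$ and its Gaussian members. They do not apply to every particular noise law: in Example 1, for instance, the zeros reveal which entries are missing. The results are asymptotic, $L$ has not been optimized, and adaptation to an unknown $\sigma$ is not treated.

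---

# Supplementary Material

## A Technical preparations

### A.1 Cited inequalities

**(I1)** (Tropp, 2012, Theorem 1.1.) Let $Z_j$ be independent positive semidefinite $m\times m$ matrices with $Z_j\preceq h\Sigma$, where $\Sigma=\sum_j\mathbb EZ_j$. For $0<\epsilon<1$, we have $(1-\epsilon)\Sigma\preceq\sum_jZ_j\preceq(1+\epsilon)\Sigma$ with probability at least $1-2me^{-\epsilon^2/(3h)}$.

**(I2)** (Oliveira, 2010, Lemma 1, after rescaling.) Let $Y_1,\dots,Y_n$ be i.i.d. in a separable Hilbert space, with $\|Y_j\|\le m$. With probability at least $1-n^{-3}$,
$$\Big\|\sum_jY_j\otimes Y_j\Big\|\le2n\|\mathbb EY_1\otimes Y_1\|+Cm^2\log n.$$

**(I3)** (de la Peña and Montgomery-Smith, 1995.) Let $(u_i)$ be independent, let $(u_i')$ be an independent copy, and let $f_{ij}$ take values in a Banach space. For an absolute constant $C$,
$$\mathbb P\Big(\Big\|\sum_{i\ne j}f_{ij}(u_i,u_j)\Big\|>t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}f_{ij}(u_i,u_j')\Big\|>t\Big).$$

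Constants below do not depend on $L$, which is chosen last. We always take $n$ large.

### A.2 Geometry of the design

Fix $\ell\in[L\log n/n,2]$. Put $\lambda=n\ell/\log n$, and let $\Lambda=\log n$ if $d=2$ and $\Lambda=1$ if $d\ge3$. Let $U$ have rows $u_i$, and write $c_{ij}=u_i^\top u_j$ and $w_{ij}=(\ell^2+c_{ij}^2)^{-1}$. Sums weighted by $w_{ij}$ exclude $j=i$. Define

$$\|y\|_i^2=n(u_i^\top y)^2+\frac n\ell\|y-u_iu_i^\top y\|^2,\qquad\mathcal E(B)=\sum_{i<j}w_{ij}(B_i^\top u_j+u_i^\top B_j)^2.$$

Splitting $y$ into its components along and orthogonal to $u_i$ gives

$$w_{ij}(y^\top u_j)^2+\|y\|^2\le\frac{C}{n\ell}\|y\|_i^2,\qquad n\|y\|^2\le2\|y\|_i^2.\tag{A.1}$$

A *rotation field* is a matrix $U\Omega$ with $\Omega$ skew-symmetric. Adding one to $B$ changes no term of $\mathcal E(B)$. Call $B$ *aligned* if $U^\top B$ is symmetric. Equivalently, $B$ is Frobenius-orthogonal to all rotation fields.

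**Lemma A.1.** *Let $z_{ij}$ be independent Bernoulli$(p)$ variables, independent of $U$, with $p\ge\lambda^{-1/16}$. With probability $1-O(n^{-2})$, the following hold for all $i$, all $y$ and all aligned $B$.*

*(G1) $U^\top U\succeq cnI$, $\ \sum_jw_{ij}\le Cn/\ell$, and $\sum_jw_{ij}(y^\top u_j)^2\asymp\|y\|_i^2$.*

*(G2) $\|B\|_F^2\le C\mathcal E(B)/n$.*

*(G3) $\sum_jw_{ij}(u_i^\top B_j)^2\le C\Lambda\,\mathcal E(B)/(n\ell)$.*

*(G4) The form $\mathcal E^z$ obtained by replacing $w_{ij}$ with $z_{ij}w_{ij}$ satisfies $\mathcal E^z\ge p\,\mathcal E/2$ on all of $\mathbb R^{n\times d}$.*

**Proof.** ∎ **Proof of (G1).** Let $v$ be uniform on the sphere and $s=u_i^\top v$. The density of $s$ is bounded above and below on $[-1/2,1/2]$. Hence

$$\mathbb E\frac1{\ell^2+s^2}\asymp\mathbb E\frac{1-s^2}{\ell^2+s^2}\asymp\frac1\ell,\qquad\mathbb E\frac{s^2}{\ell^2+s^2}\asymp1.$$

By symmetry, $\mathbb E\{(y^\top v)^2/(\ell^2+s^2)\}\asymp\|y\|_i^2/n$. The density bounds transfer these estimates to $u_j$ for $j\ge3$. By (A.1) and $w_{ij}\le\ell^{-2}$, each summand, including those with $j\le2$, is at most $C/(n\ell)$ times the mean of its sum. Apply (I1) given $u_i$. The bound on $U^\top U$ also follows from (I1).

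∎ **Proof of (G2).** For aligned $B$,

$$\|BU^\top+UB^\top\|_F^2=2\operatorname{tr}(B^\top B\,U^\top U)+2\operatorname{tr}\{(U^\top B)^2\}\ge cn\|B\|_F^2.$$

The diagonal entries contribute at most $4\|B\|_F^2$, and $w_{ij}\ge1/5$.

∎ **Reductions for (G3).** The radial part of $B$, with rows $u_ju_j^\top B_j$, is aligned. Since $w_{ij}c_{ij}^2\le1$, it has energy at most $2n\|B\|_F^2\le C\mathcal E(B)$, and it contributes at most $\|B\|_F^2$ to the left side of (G3). We may therefore assume $B_j\perp u_j$ for all $j$. We may also assume that $\ell$ is below a small constant, since otherwise (G2) implies (G3).

∎ **Proof of (G3) for $d=2$.** Let $\theta_j$ be the angle of $u_j$, and write $B_j=t_ju_j^\perp$. Then

$$\mathcal E(B)=\sum_{j<j'}w_{jj'}(1-c_{jj'}^2)(t_j-t_{j'})^2.$$

Fix $i$, and let $m$ be the largest integer with $2^m\ell\le1/4$. For $0\le k\le m$, let $I_k$ contain those $j\ne i$ for which the distance from $\theta_j$ to $\theta_i+\pi/2$, modulo $\pi$, lies in $(2^{k-1}\ell,2^k\ell]$. For $k=0$, use $[0,\ell]$ instead. Define $J_k$ in the same way around $\theta_i$. These sets are disjoint, and (I1) gives $|I_k|\asymp|J_k|\asymp n2^k\ell$ for all $i$ and $k$.

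Let $S,S'$ be consecutive sets in the chain $I_0,J_0,I_1,J_1,\dots,I_m$, one of them being $J_k$. Every pair in $S\times S'$ has $w_{jj'}(1-c_{jj'}^2)\ge c(2^k\ell)^{-2}$, and there are at least $c(n2^k\ell)^2$ such pairs. Let $\mathcal E_{S,S'}$ be their contribution to $\mathcal E(B)$. By Minkowski's inequality, the root mean squares of $t$ over $S$ and over $S'$ differ by at most $C\mathcal E_{S,S'}^{1/2}/n$.

By (G2), the root mean square over $I_m$ is at most $C\mathcal E(B)^{1/2}/n$. The links of the chain use disjoint sets of pairs, so Cauchy–Schwarz gives

$$\frac1{|I_k|}\sum_{j\in I_k}t_j^2\le\frac{C\log n}{n^2}\mathcal E(B)\qquad(0\le k\le m).$$

We have $w_{ij}\le C(2^k\ell)^{-2}$ on $I_k$, and $w_{ij}\le C$ outside $\bigcup_kI_k$. Summing over $k$ and using (G2) proves (G3).

∎ **Proof of (G3) for $d\ge3$.** Since $w_{ij}\le\ell^{-2}$, it suffices to show that

$$\|B\|_F^2\le C(\ell/n)\,\mathcal E(B).\tag{A.2}$$

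First suppose that all directions are independent and uniform. Let $a=\mathbb P(|s|\le\ell)\asymp\ell$, let $k(u,v)=\mathbf 1\{|u^\top v|\le\ell\}/a$, and put $T_{ij}=k(u_i,u_j)/n$. Fix $\epsilon>0$. We claim that, for small $\ell$ and large $L$, with probability $1-O(n^{-2})$,

$$\sum_jT_{ij}(y^\top u_j)^2\ge\Big(\frac1{d-1}-\epsilon\Big)\|y\|^2\quad\text{for all }i\text{ and }y\perp u_i,\tag{A.3}$$

$$T\succeq-\Big(\frac1{d-1}+\epsilon\Big)I,\qquad g^\top Tg\le\Big(\frac3{d^2-1}+\epsilon\Big)\|g\|^2\quad\text{for }g\perp\mathbf 1.\tag{A.4}$$

Inequality (A.3) follows from (I1). For (A.4), the Funk–Hecke formula shows that $k$ acts on spherical harmonics of degree $m$ by the factor $\mu_m=\mathbb E\{G_m(s)\mid|s|\le\ell\}$. Here

$$G_m(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^m,$$

where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The values $G_m(0)$ vanish for odd $m$. For even $m$ they are $1,-1/(d-1),3/(d^2-1),\dots$, with alternating signs and decreasing moduli. Since $|\zeta|<1$ almost surely, $\sup_{|t|\le1/2}|G_m(t)|\to0$ as $m\to\infty$.

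Given $\epsilon'>0$, choose $m_0$ so that $|\mu_m|\le\epsilon'$ for $m>m_0$. Then take $\ell$ so small that $|\mu_m-G_m(0)|\le\epsilon'$ for $m\le m_0$. Write $k=k_0+k_1$, where $k_0$ collects the degrees up to $m_0$.

The kernel $k_0$ is bounded. By Hoeffding's inequality, the empirical Gram matrix of its finitely many harmonics is within $\epsilon'$ of the identity. So the part of $T$ coming from $k_0$ obeys (A.4) with $C\epsilon'$ in place of $\epsilon$.

The part coming from $k_1$ has diagonal entries $O(1/n)$. By (I3), it remains to bound $\Gamma=[k_1(u_i,u_j')]$, whose own diagonal is $O(1/a)$. The functions $k_1(u_i,\cdot)\in L^2$ have squared norm at most $1/a$, and their second moment operator has norm at most $\epsilon'^2$. By (I2), their Gram matrix has norm at most $2n\epsilon'^2+C\log n/a$.

Given $(u_i)$, this Gram matrix is the second moment matrix of the i.i.d. columns of $\Gamma$. By (I1), all columns have squared norm at most $Cn/a$ with probability $1-O(n^{-2})$. Truncate the columns at this level and apply (I2) again. This gives $\|\Gamma\|/n\le2\epsilon'+CL^{-1/2}$, which proves (A.4).

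Now let $S_i$ and $N_i$ be the symmetric and skew parts of $B_iu_i^\top$. Because $B_i\perp u_i$, both have squared Frobenius norm $\|B_i\|^2/2$. Alignment gives $\sum_iN_i=0$. Applying (A.4) to each matrix coordinate of $(S_i)$ and $(N_i)$, we obtain

$$\begin{aligned}\sum_{i<j}T_{ij}(B_i^\top u_j+u_i^\top B_j)^2&=\sum_{i,j}T_{ij}(B_i^\top u_j)^2+\sum_{i,j}T_{ij}\{\langle S_i,S_j\rangle-\langle N_i,N_j\rangle\}\\&\ge\Big\{\frac1{d-1}-\frac1{2(d-1)}-\frac3{2(d^2-1)}-2\epsilon\Big\}\|B\|_F^2\\&=\Big\{\frac{d-2}{2(d^2-1)}-2\epsilon\Big\}\|B\|_F^2.\end{aligned}$$

The leading constant is positive exactly when $d\ge3$. Since $w_{ij}\ge c(n/\ell)T_{ij}$, (A.2) follows.

For general densities, generate each $u_j$, $j\ge3$, from the uniform law with probability $1/b$ and from a residual law otherwise. With probability $1-O(n^{-2})$, the set $S$ of uniform draws has size at least $n/(2b)$, and (G1) holds with the sums restricted to $S$. Subtract a rotation field from $B$ to obtain a field $B'$ whose restriction to $S$ is aligned. The uniform case gives $\sum_{j\in S}\|B_j'\|^2\le C(\ell/n)\mathcal E(B)$. For $i\notin S$,

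$$\frac n\ell\|B_i'\|^2\le C\sum_{j\in S}w_{ij}\big\{(B_i'^\top u_j+u_i^\top B_j')^2+\|B_j'\|^2\big\}.$$

Summing over $i$ and using (G1) gives $\|B'\|_F^2\le C(\ell/n)\mathcal E(B)$. Finally, $\|B\|_F\le\|B'\|_F$ because $B$ is aligned.

∎ **Proof of (G4).** For aligned $B$, (G1), (G3) and the triangle inequality give $\|B_i\|_i^2\le C\mathcal E(B)$. By (A.1), each term of $\mathcal E(B)$ is then at most $C\mathcal E(B)/(n\ell)$. Apply (I1) on the space of aligned matrices, with $h=C/(pn\ell)\le C\lambda^{-15/16}/\log n$. Both forms are invariant under adding rotation fields, so the bound extends to all $B$. □

### A.3 Analysis of one step

The algorithm is equivariant under $\tilde X\mapsto\tilde XW$, and $W$ depends only on $X$ and batch $K$. We therefore take $W=I$. Optimality of $W$ then makes $\tilde X^\top X$ symmetric.

Consider a step (3.1) with scale $\ell\ge\sigma$, batch indicators $z_{ij}$ and batch probability $p\ge\lambda^{-1/16}$. Write $\bar X=X+\Delta$, and put

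$$q_i=\|\Delta_i\|_i,\qquad M=\max_iq_i,\qquad Q=\Big(\frac1n\sum_iq_i^4\Big)^{1/4}.$$

Throughout this subsection we assume (G1)–(G4), the bound $\|\tilde X-X\|_{2\to\infty}\le n^{-1/4}$, and

$$M\le2\lambda^{1/8}(\log n)^{1/2},\qquad Q\le2\lambda^{1/8}(\log n)^{1/8}.\tag{A.5}$$

Let $\bar w_{ij}$ be the weights in (3.1). Define

$$\bar D_i=\sum_j\bar w_{ij}\bar x_j\bar x_j^\top,\qquad\bar{\mathcal E}(B)=\sum_{i<j}\bar w_{ij}(B_i^\top\bar x_j+\bar x_i^\top B_j)^2,$$

and let $\mathcal G=\{B:\tilde X^\top B\text{ is symmetric}\}$.

**Lemma A.2.** *Put $\kappa=C\Lambda/(n\ell p)$, so that $\kappa\le1$ for large $L$. For all $B\in\mathcal G$, all $i$ and all $y$,*

$$\|B\|_F^2\le\frac{C\bar{\mathcal E}(B)}{np},\qquad\sum_j\bar w_{ij}(\bar x_i^\top B_j)^2\le\kappa\,\bar{\mathcal E}(B),\qquad y^\top\bar D_iy\ge cp\|y\|_i^2.\tag{A.6}$$

**Proof.** Write $\bar x_i=s_iu_i+e_i$ with $e_i\perp u_i$. By (A.5) and $\lambda\le n$, we have $s_i=r_i+o(1)$ uniformly, and $\|e_i\|\le\beta:=M(\ell/n)^{1/2}$, where

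$$\beta\le2\lambda^{-3/8}\ell,\qquad\beta^2/\ell=M^2/n=o(p).\tag{A.7}$$

Thus $\bar x_i^\top\bar x_j=s_is_jc_{ij}+O(\beta)$ and $\bar w_{ij}\asymp z_{ij}w_{ij}$.

Let $B_i'=B_i/s_i$, and decompose $B'=B^0+U\Omega$ with $B^0$ aligned and $\Omega$ skew. By (G2), $\|B^0\|_F^2\le C\mathcal E(B')/n$. The matrix $H=\sum_is_i\tilde x_iu_i^\top$ has symmetric part at least $cnI$. Since $B\in\mathcal G$, the skew part of $H\Omega$ has norm at most $C\sqrt n\|B^0\|_F$. Its inner product with $\Omega$ is at least $cn\|\Omega\|_F^2$. Hence

$$\|\Omega\|_F^2\le C\mathcal E(B')/n^2,\qquad\|B\|_F^2\le C\mathcal E(B')/n.$$

Next,

$$B_i^\top\bar x_j+\bar x_i^\top B_j=s_is_j(B_i'^\top u_j+u_i^\top B_j')+O\{\beta(\|B_i\|+\|B_j\|)\}.$$

So (G4) and (G1) give

$$\tfrac p2\mathcal E(B')\le C\bar{\mathcal E}(B)+C\beta^2\tfrac n\ell\|B\|_F^2\le C\bar{\mathcal E}(B)+C\tfrac{\beta^2}\ell\mathcal E(B').$$

By (A.7), $\mathcal E(B')\le C\bar{\mathcal E}(B)/p$. This proves the first inequality.

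For the second, use $|\bar x_i^\top B_j|\le C(|u_i^\top B_j^0|+\|\Omega\|_F+\beta\|B_j\|)$. Bound the three weighted sums by (G3), by (G1), and by $w_{ij}\beta^2\le1$, respectively.

For the third, apply (G4) to the matrix whose only nonzero row is $y$, in position $i$, and use (G1). Replacing $s_ju_j$ by $\bar x_j$ costs at most $C(\beta^2/\ell)\|y\|_i^2=o(p)\|y\|_i^2$. □

For a symmetric array $Y$, put $\|Y\|_{\bar w}^2=\sum_{i<j}\bar w_{ij}Y_{ij}^2$. Let $\mathcal FY\in\mathcal G$ be the weighted least squares fit of $Y$ by $B_i^\top\bar x_j+\bar x_i^\top B_j$. It is unique by (A.6), and $\bar{\mathcal E}(\mathcal FY)\le\|Y\|_{\bar w}^2$.

The matrices $\bar X\Omega$ with $\Omega$ skew have zero energy. By (A.6) and a dimension count, they form a complement of $\mathcal G$. So $B=\mathcal FY$ also satisfies the unconstrained normal equations

$$\bar D_iB_i=\sum_j\bar w_{ij}\bar x_j(Y_{ij}-\bar x_i^\top B_j).$$

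We use repeatedly that $\|\bar D_i^{-1/2}\sum_j\bar w_{ij}\bar x_jy_j\|^2\le\sum_j\bar w_{ij}y_j^2$ for all real $y_j$. Together with (A.6), it gives

$$\|\bar D_i^{1/2}(\mathcal FY)_i\|\le\Big(\sum_j\bar w_{ij}Y_{ij}^2\Big)^{1/2}+\sqrt\kappa\,\|Y\|_{\bar w}.\tag{A.8}$$

**Lemma A.3.** *The output of the step is $X+N+B$, where $N=\mathcal FE$, $B=\mathcal FR$ and $R_{ij}=\Delta_i^\top\Delta_j$. Condition on $X$, the batch assignments and the entries used in earlier steps. Then, for $t>0$,*

$$\mathbb P(\|N_i\|_i>Cp^{-1/2}t)\le2d\exp\{-\min(t^2,t\sqrt{\log n})\}.\tag{A.9}$$

*Moreover,*

$$\max_i\|B_i\|_i\le\frac{C}{\sqrt p}\Big(\frac{M^2}{\sqrt n}+\sqrt\kappa\,Q^2\Big)\le\frac{C\Lambda^{1/2}}{(\log n)^{1/4}},\qquad\frac1n\sum_i\|B_i\|_i^4\le C.\tag{A.10}$$

**Proof.** At $Z=X$, the residual in (3.1) equals $E_{ij}+\Delta_i^\top\Delta_j$. Since $X\in\mathcal G$, the decomposition follows.

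The variables $\xi_{ij}=\bar w_{ij}^{1/2}E_{ij}$ are conditionally independent and centered. They are uniformly sub-exponential because $\ell\ge\sigma$. By (A.8), each coordinate of $\bar D_i^{1/2}N_i$ is a linear form in $\xi$ whose coefficient vector has norm at most 2.

We also need a bound on the individual coefficients. For any $G\in\mathcal G$, (A.6) and the triangle inequality give $\|\bar D_i^{1/2}G_i\|\le2\bar{\mathcal E}(G)^{1/2}$. By (A.1) and (A.6), each term of $\bar{\mathcal E}(G)$ is therefore at most $h\bar{\mathcal E}(G)$, with $h=C/(n\ell p)\le1/\log n$.

Now let $Y$ be supported on one pair, with $\|Y\|_{\bar w}=1$, and let $G=\mathcal FY$. Orthogonality of the residual gives $\bar{\mathcal E}(G)\le\{h\bar{\mathcal E}(G)\}^{1/2}$, that is, $\bar{\mathcal E}(G)\le h$. Every coefficient is thus at most $2(\log n)^{-1/2}$. Bernstein's inequality and (A.6) prove (A.9).

Splitting $\Delta_i$ and $\Delta_j$ into radial and tangential parts gives

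$$|R_{ij}|\le Cn^{-1}q_iq_j(|c_{ij}|+\sqrt\ell),\qquad\bar w_{ij}R_{ij}^2\le Cn^{-2}q_i^2q_j^2(1+\ell w_{ij}).$$

By (G1), $\sum_j(1+\ell w_{ij})\le Cn$. Using $2q_i^2q_j^2\le q_i^4+q_j^4$, we get

$$\sum_j\bar w_{ij}R_{ij}^2\le CM^4/n,\qquad\|R\|_{\bar w}\le CQ^2.\tag{A.11}$$

The first inequality of (A.10) now follows from (A.8) and (A.6). By (A.5), its right side is at most

$$C\lambda^{9/32}n^{-1/2}\log n+C\lambda^{-3/16}\Lambda^{1/2}(\log n)^{-1/4},$$

which gives the second inequality. Finally,

$$\frac1n\sum_i\|B_i\|_i^2\le\frac2\ell\|B\|_F^2\le\frac{CQ^4}{n\ell p}\le C(\log n)^{-1/2}.$$

Multiplying by $\max_i\|B_i\|_i^2\le C(\log n)^{1/2}$ completes the proof. □

## B Proofs of the Main Results

### B.1 Proof of Theorem 4.1

We allow any admissible $\ell_0$, since Section B.2 needs this. Lemma A.1 holds at all $O(\log n)$ scales w.p.a.1. Let $M_k$ and $Q_k$ be the quantities $M$ and $Q$ for $X^{(k)}-X$, measured at scale $\ell_k$. We show by downward induction that w.p.a.1, for all $k$,

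$$M_k\le\lambda_k^{1/8}(\log n)^{1/2},\qquad Q_k\le\lambda_k^{1/8}(\log n)^{1/8}.\tag{B.1}$$

*Spectral start.* Write the matrix used in Section 3.1 as $XX^\top+\Xi$. The off-diagonal entries of $\Xi$ are independent and centered, with variances and sub-exponential norms at most $C/p_K$. Its diagonal is bounded, and $p_K\ge n^{-1/16}$. The scalar and matrix Bernstein inequalities give, w.p.a.1,

$$\|\Xi\|+\|\Xi X\|_{2\to\infty}\le\nu:=C(n\log n/p_K)^{1/2}.$$

By Weyl's inequality and the rank bound, $\|\tilde X\tilde X^\top-XX^\top\|_F\le C\nu$. Lemma 5.4 of Tu et al. (2016) bounds the Procrustes distance by a constant times this quantity, divided by the smallest singular value of $X$. Hence $\|\tilde X-X\|_F\le C\nu/\sqrt n$. The eigenvector equation gives

$$\tilde X-X=\{X(X-\tilde X)^\top\tilde X+\Xi X+\Xi(\tilde X-X)\}(\tilde X^\top\tilde X)^{-1}.$$

So $\|\tilde X-X\|_{2\to\infty}\le C\nu^2n^{-3/2}\le n^{-1/4}$. Since $\lambda_K\asymp n/\log n$,

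$$Q_K\le M_K\le C\lambda_K^{1/16}\log n\le\lambda_K^{1/8}.$$

*Induction.* Halving the scale multiplies $\|\cdot\|_i$ by at most $\sqrt2$. So (B.1) at $k+1$ implies (A.5) at $k$. By Lemma A.3, with conditional probability $1-O(n^{-2})$,

$$M_k\le Cp_k^{-1/2}(\log n)^{1/2}.\tag{B.2}$$

This gives the first half of (B.1) for large $L$. The same lemma shows that the conditional mean of $Q_k^4$ is at most $Cp_k^{-2}\le C\lambda_k^{1/8}$. By Markov's inequality, the second half of (B.1) fails with probability at most $C\lambda_k^{-3/8}(\log n)^{-1/2}$. These probabilities sum to $o(1)$, which proves (B.1).

The moment bound, or the spectral bound when $K=1$, also yields

$$Q_1=O_P(\lambda_0^{1/8}).\tag{B.3}$$

*Last step.* Here $p_0\ge1/2$ and $\kappa\le C/\lambda_0$. By (A.9), (A.10) and (B.3),

$$\|\hat x_i-x_i\|_i=O_P(1)+O(M_1^2/\sqrt n)+O_P(\lambda_0^{-1/4})=O_P(1)$$

for fixed $i$. By (B.2), $M_0\le C(\log n)^{1/2}$ w.p.a.1. Since $\|\hat u_i-u_i\|\le C(\ell_0/n)^{1/2}\|\hat x_i-x_i\|_i$, the theorem follows. □

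### B.2 Proof of Theorem 4.2

Use the notation of Section A.3 for the last step, and put $\gamma=\ell_0/\sigma$. In both cases,

$$\lambda\to\infty,\qquad p_0\to1,\qquad\gamma^2\le\log n,\qquad\gamma^2\kappa\le C/\lambda.$$

In case (ii), the last bound uses $\Lambda=1$. Also, $w_{ij}^*\le\gamma^2\bar w_{ij}$. Equation (3.2) rearranges to

$$D_i^*(\check x_i-x_i)=\sum_jw^*_{ij}\bar x_j\{E_{ij}+R_{ij}-\bar x_i^\top N_j-\bar x_i^\top B_j\}.$$

Multiply by $(D_i^*)^{-1/2}$. The last three terms are then negligible:

- The $R$ term is $O(\gamma M^2/\sqrt n)=o(1)$, by (A.11).
- The $B$ term is $O(\gamma\sqrt\kappa Q^2)=O_P(\lambda^{-1/4})$, by (A.6), (A.11) and (B.3).
- The $N$ term is a linear map of $\xi$ into $\mathbb R^d$ with operator norm at most $\gamma\sqrt\kappa$. Its conditional second moment is therefore $O(1/\lambda)$.

Thus

$$(D_i^*)^{1/2}(\check x_i-x_i)=(D_i^*)^{-1/2}\sum_jw^*_{ij}\bar x_jE_{ij}+o_P(1).\tag{B.4}$$

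We next show that

$$\max_{j\ne i}\big|V(\bar x_i^\top\bar x_j)/V(P_{ij})-1\big|=o_P(1).\tag{B.5}$$

Uniformly in $j$, we have $\bar x_i^\top\bar x_j=\{1+o(1)\}P_{ij}+O(\|e_i\|+\|e_j\|)$, and $\|e_j\|=o(\ell_0)$ by (A.7). This proves (B.5) when $\gamma=1$. In general, it covers all $j$ with $|c_{ij}|>\ell_0$.

When $\gamma>1$, we have $d\ge3$, $K\ge2$ and $\lambda=(\log n)^\delta$. By (G1), the remaining indices number at most $Cn\ell_0=C(\log n)^{1+\delta}$. Apply (A.9) and (A.10), at step $k=1$, to these indices and to $i$. The largest of their $q_j$ is $O_P(\lambda^{1/32}\sqrt{\log\log n})$. Since $(\ell_0/n)^{1/2}\le\lambda^{-1/2}\sigma$, the corresponding $\|e_j\|$ are uniformly $o_P(\sigma)$. This proves (B.5).

To compare $D_i^*$ with $D_i$, note that $y^\top\bar x_j=\{1+o(1)\}y^\top x_j+y^\top e_j$. Since $D_i\succeq cnI$,

$$\sum_jw_{ij}^*(y^\top e_j)^2\le C\gamma^2M^2\|y\|^2=o(1)\,y^\top D_iy.$$

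The pairs outside batch 0 contribute $\sum_j(1-z^{(0)}_{ij})x_j^\top D_i^{-1}x_j/V(P_{ij})$, whose mean given $X$ is $d(1-p_0)\to0$. With (B.5), these facts give $D_i^{-1/2}D_i^*D_i^{-1/2}\to I$ in probability.

Because $n\sigma\to\infty$, the proof of (G1) applies at scale $\sigma$, w.p.a.1, for the fixed row $i$. Together with (A.1), it shows that $\max_jx_j^\top D_i^{-1}x_j/V(P_{ij})=O_P(1/(n\sigma))$. By the comparisons above, $\max_jw^*_{ij}\bar x_j^\top(D_i^*)^{-1}\bar x_j=o_P(1)$.

Conditionally on $X$, the batch assignments and the earlier batches, the sum in (B.4) therefore satisfies Lyapunov's condition. Its covariance tends to $I$ by (B.5). The sums for $i=1,2$ share only one negligible term, so they converge jointly to independent standard normal vectors. This proves the coverage claim.

Finally, $D_i^{1/2}(D_i^*)^{-1/2}$ is determined by the conditioning and is asymptotically orthogonal. This proves (2.1). □

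### B.3 Proofs of Theorem 4.3 and Corollary 4.4

*Construction.* Take all $r_i=1$. Under $\mathbb P$, let the angles be $\theta_1=0$ and $\theta_2=\pi/4$, with the others independent and uniform. Define

$$t(\theta)=\sum_{m\le n,\ m\text{ odd}}\frac{\cos4m\theta}{m},\qquad H=t(0)=-t(\pi/4)=\tfrac12\log n+O(1),$$

$$v=\frac{2\sigma}n+\frac{2H}{n^2}\sim v_n,\qquad\tau=\frac1{n^2\sqrt v},\qquad\zeta=\frac{\sigma}{n\sqrt v}.$$

Under $\mathbb P'$, replace every $\theta_j$ by $\theta_j+\delta_j$, where

$$\delta_j=\tau t(\theta_j)+\zeta(\mathbf 1\{j=1\}-\mathbf 1\{j=2\}).$$

This decreases $\psi$ by $2(\tau H+\zeta)=\sqrt v$.

We have $\tau\|t'\|_\infty\le4n\tau\le4(2H)^{-1/2}\to0$. The displaced directions therefore have densities $1+o(1)$, as Assumption 1(ii) requires. The function $t$ has period $\pi/2$, so

$$|t(\theta)-t(\theta')|\le\tfrac\pi2\|t'\|_\infty|\cos(\theta-\theta')|.$$

Also $\zeta\le\sigma(2H)^{-1/2}$. Hence, uniformly in $i$, $j$ and the angles,

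$$|P'_{ij}-P_{ij}|\le|\delta_i-\delta_j|\le o(1)\,V(P_{ij})^{1/2}.\tag{B.6}$$

*Divergence.* For $\sigma>0$, use the noise of Example 3, for which

$$\mathrm{KL}(F_\mu\|F_{\mu'})=\int_\mu^{\mu'}\frac{s-\mu}{V(s)}\,ds.$$

The function $V^{1/2}$ is 1-Lipschitz, and the diagonal of $A$ has the same law under both hypotheses. By (B.6) and convexity, the divergence between the two laws of $A$ is at most

$$\frac{1+o(1)}2\sum_{i<j}\mathbb E\frac{(\delta_i-\delta_j)^2}{\sigma^2+\cos^2(\theta_i-\theta_j)}.\tag{B.7}$$

For Gaussian noise and any $\sigma\ge0$, the same bound holds with an extra factor 3. Indeed, the Gaussian divergence between means $\mu,\mu'$ and standard deviations $s,s'$ with $s'/s\to1$ is $\{1+o(1)\}\{(\mu-\mu')^2/2+(s-s')^2\}/s^2$, and here $|s-s'|\le|\mu-\mu'|$.

For uniform $\phi$, Fejér's identity and a direct integration give

$$\mathbb E\frac{\sin^22m\phi}{\cos^2\phi}=2m,\qquad\mathbb E\frac1{\sigma^2+\cos^2\phi}\le\frac1\sigma.$$

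By Parseval's identity, the mean of $\{t(\theta+\phi)-t(\theta)\}^2$ over $\theta$ is $\sum_m2m^{-2}\sin^22m\phi$. Each pair with $3\le i<j$ therefore has expectation at most $4\tau^2H$. Together, these pairs contribute at most $n^2\tau^2H=H/(n^2v)$ to (B.7), apart from the factor $1+o(1)$.

For pairs $(1,j)$ with $j\ge3$, use $|t(0)-t(\phi)|\le\sum_m2|\sin2m\phi|/m$. By Minkowski's inequality, each expectation is at most $(\zeta/\sqrt\sigma+C\tau\sqrt n)^2$, where the first term is read as zero if $\sigma=0$. The pairs $(2,j)$ obey the same bound, because $t(\pi/4+\phi)=-t(\phi)$. The two rows thus contribute at most

$$\big(\sqrt{\sigma/(nv)}+Cn\tau\big)^2=\sigma/(nv)+o(1).$$

The pair $(1,2)$ contributes $O(v)$. Since $H/(n^2v)+\sigma/(nv)=1/2$, we conclude that

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\tfrac12+o(1)\ \text{ for Example 3},\qquad\mathrm{KL}(\mathbb P\|\mathbb P')\le\tfrac32+o(1)\ \text{ for Example 2}.$$

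*Proof of Theorem 4.3.* The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Chapter 2). Since $e^{-3/2}/4>1/20$, part (a) follows, with either choice of noise.

For (b), use the laws with the noise of Example 3, and pass to a subsequence on which $\sqrt v/s_n\to h$. The testing bound excludes $h=\infty$. The statistic $(\hat\psi-\pi/4)/s_n$ converges to $N(0,1)$ under $\mathbb P$ and to $N(-h,1)$ under $\mathbb P'$. Data processing and lower semicontinuity of the divergence give $h^2/2\le1/2$. □

*Proof of Corollary 4.4.* Sufficiency is Theorem 4.2(i). For necessity, suppose (2.1) holds and $n\sigma/\log n\to a<\infty$ along a subsequence. Let $\hat\psi$ be the angle between $\hat x_1$ and $\hat x_2$. Work under either of the two laws with the noise of Example 3, in the basis $(u_i,u_i^\perp)$.

Let $\ell\to0$ with $n\ell\to\infty$, and put $\Sigma_\ell=\operatorname{diag}(n,n/\ell)$. Then

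$$\Sigma_\ell^{-1/2}\Big(\sum_{j\ne i}\frac{x_jx_j^\top}{\ell^2+P_{ij}^2}\Big)\Sigma_\ell^{-1/2}\to I\quad\text{in probability}.\tag{B.8}$$

Indeed, the mean tends to $I$ because the densities are $1+o(1)$. Each summand is $O(1/(n\ell))$ by (A.1), so (I1) applies.

If $a>0$, take $\ell=\sigma$. By (B.8), $D_i^{1/2}\Sigma_\sigma^{-1/2}$ is asymptotically orthogonal. Its diagonal entries tend to one, by operator monotonicity of the square root, so it tends to $I$. Then (2.1) gives $(\hat\psi-\psi)/\sqrt{2\sigma/n}\Rightarrow N(0,1)$. But $2\sigma/(nv_n)\to2a/(2a+1)<1$, contradicting Theorem 4.3(b).

If $a=0$, take $\ell=\max(\sigma,\sqrt{\log n}/n)$. Then $D_i\succeq\{1-o_P(1)\}\Sigma_\ell$, so $\hat\psi-\psi=O_P(\sqrt{\ell/n})=o_P(\sqrt{v_n})$ under both laws. This contradicts the testing bound. □

### B.4 Proof of Theorem 4.5

Put $\zeta=c_1\eta_n$, where $c_1\in(0,1)$ is small. Then $\zeta^2/(\sigma+\zeta)\le4c_1\log n/n$.

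Let $\rho(\mu,\mu')$ be minus the logarithm of the Hellinger affinity between $N(\mu,V)$ and $N(\mu',V')$, where $V=V(\mu)$ and $V'=V(\mu')$. If $|\mu-\mu'|\le2\zeta$, then

$$\rho(\mu,\mu')=\frac{(\mu-\mu')^2}{4(V+V')}+\frac12\log\frac{V+V'}{2\sqrt{VV'}}\le C\log\Big(1+\frac{\zeta^2}V\Big)+C\log\Big(1+\frac{\zeta^2}{V'}\Big).$$

Here we used $V+V'\ge(\mu-\mu')^2/2$ and $|\sqrt V-\sqrt{V'}|\le2\zeta$. We also have

$$\int_{\mathbb R}\log\Big(1+\frac{\zeta^2}{\sigma^2+s^2}\Big)ds=2\pi\big(\sqrt{\sigma^2+\zeta^2}-\sigma\big).$$

So if $\mu$ and $\mu'$ are each distributed as a coordinate of a uniform unit vector, then

$$\mathbb E\rho(\mu,\mu')\le C\zeta^2/(\sigma+\zeta)\le Cc_1\log n/n.\tag{B.9}$$

Let $S\subset\{3,\dots,n\}$ have $\lceil n^{1/4}\rceil$ elements, and let $O$ rotate a fixed plane by the angle $\zeta$. For $i\in S$, generate $u_i=O^{\omega_i}v_i$, where the $v_i$ are uniform and the $\omega_i$ are independent fair bits. The $u_i$ remain independent and uniform. Reveal the $v_i$, and all $u_j$ with $j\notin S$, to the statistician.

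Replace the entries of $A$ in $S\times S$ by entries generated from the $v_i$. By (B.9), this changes the joint law by $O(|S|\sqrt{\log n/n})=o(1)$ in total variation. After this replacement, given the revealed vectors, the pairs $(\omega_i,(A_{ij})_{j\notin S})$ are independent over $i\in S$. The other entries carry no information about the bits.

Put $\Gamma_i=\sum_{j\notin S}\rho(v_i^\top u_j,(Ov_i)^\top u_j)$. Call $i$ *good* if $\Gamma_i\le(\log n)/16$ and $\|Ov_i-v_i\|\ge c_2\zeta$. By (B.9) and Markov's inequality, each $i$ is good with probability at least $7/8$ when $c_1$ and $c_2$ are small. So with probability at least $3/4$, at least half of $S$ is good.

Each good bit has Bayes error at least $e^{-2\Gamma_i}/4\ge n^{-1/8}/4$. When half of $S$ is good, the conditional probability of recovering all good bits is therefore at most

$$(1-n^{-1/8}/4)^{|S|/2}\to0.$$

On the other hand, $\sum_{j\notin S}u_ju_j^\top\succeq nI/(2d)$ w.p.a.1. Every good $i$ then has a revealed $u_j$ with $|(Ov_i-v_i)^\top u_j|\ge c_2\zeta/\sqrt{2d}$. If the loss in Theorem 4.5 is less than $c_2\zeta/(4\sqrt{2d})$, then $\hat u_i^\top\hat u_j$ is within half of this gap of $u_i^\top u_j$, and so determines $\omega_i$ for every good $i$. The loss is therefore this small with probability at most $1/4+o(1)$. □
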